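# Private Learnability of Generative Models with Unbounded Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private distribution learner must approximate an unknown distribution in total variation while revealing little about any one sample. For models with unbounded parameters, the cost of this requirement has mostly been studied one family at a time, and polynomial gaps remain even for mixtures of Gaussians. We show that the cost is governed by a classical quantity. If the likelihood ratios of a family have pseudo-dimension $V$, then
$$\tilde O\big(V/\alpha^2+V\log(1/\delta)/(\alpha\varepsilon)\big)$$
samples suffice to learn it to accuracy $\alpha$ with $(\varepsilon,\delta)$-privacy. The learner is proper and agnostic, and needs neither parameter bounds nor a dominating measure.

We then bound this dimension geometrically. Every generator definable in an o-minimal structure is privately learnable. For ReLU generators with $W$ weights and $N$ nodes, the worst-case sample complexity is $WN/\alpha^2+WN/(\alpha\varepsilon)$ up to logarithmic factors. For mixtures of $K$ Gaussians in $\mathbb R^d$, we obtain the optimal dependence $\tilde O(Kd^2)$, improving on $\tilde O(Kd^2+K^{1.5}d^{1.75}+K^2d)$.

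## 1 Introduction

Generative models are often trained on data that cannot be published. A hospital, for instance, may wish to release a model from which researchers can draw synthetic patient records. The model should assign nearly the right probability to every event, and it should not expose any patient. Total variation distance formalizes the first goal, and differential privacy [DMNS06] the second.

How many samples does it take to meet both goals? If the model has a finite cover in total variation, one can select privately from the cover [BKSW19]. Models with unbounded parameters rarely have one. A generator supported on a low-dimensional surface may lack one even when its parameters are bounded, since an arbitrarily small displacement of the surface can produce a distribution at distance $1$.

Classification suggests that such models could be hard. Thresholds on the real line have VC dimension one, yet they cannot be learned privately [ALMM19]. This leads to the following question: *can a generative model with arbitrary real parameters be learned privately, from about as many samples as are needed without privacy?*

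**Local covers are not enough.** For a single Gaussian, a finite cover can be replaced by one with few elements in each small ball [BKSW19, AAK21]. This property fails for mixtures [AAL21] and for neural generators. Both can send a small fraction of their mass anywhere, so a small ball contains infinitely many separated distributions. The known ways around this for mixtures lose polynomial factors [AAL24a, AAL24b, AMN24].

**Selecting only the common part.** We encode each distribution as a finite set of random points, so that nearby distributions share most of their points. The learner privately selects a subset that is shared by encodings that fit the data. The part that can vary freely is left out of this subset. The number of points needed depends only on the pseudo-dimension of the likelihood ratios, which we bound using o-minimal and real algebraic geometry.

### 1.1 Overview of Main Results

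- **A general private learner.** Every family whose likelihood ratios have finite pseudo-dimension is privately learnable, with sample complexity nearly linear in that dimension.
- **Qualitative learnability of definable generators.** Every o-minimal generator is privately learnable. This includes networks with all the common activations, whose output distributions may be singular.
- **Tight bounds for ReLU generators.** We give upper and lower bounds in terms of the numbers of weights and nodes. They match up to logarithmic factors.
- **Tight bounds for mixtures.** For Gaussian mixtures, we close the polynomial gap between private and non-private learning.

### 1.2 Organization

Section 2 defines the model and Section 3 states the results. Sections 4–6 contain related work, a discussion, and further examples. Section 7 lists the external tools, and Sections 8–12 give the proofs.

## 2 Preliminaries

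**Private distribution learning.** Let $\mathcal P=(P_\theta)_{\theta\in\Theta}$ be a family of Borel probability measures on $\mathbb R^d$, and let $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. An algorithm $\mathcal M$ is *$(\varepsilon,\delta)$-private* if
$$\Pr[\mathcal M(S)\in E]\le e^\varepsilon\Pr[\mathcal M(S')\in E]+\delta$$
for all events $E$ and all datasets $S,S'$ that differ in one entry.

We write $n_{\mathrm{priv}}(\mathcal P)$ for the least $n$ at which some $(\varepsilon,\delta)$-private algorithm has the following guarantee. Given $n$ independent samples from an arbitrary distribution $D$, it returns $\hat\theta\in\Theta$ such that, with probability at least $1-\beta$,
$$\mathrm{TV}(D,P_{\hat\theta})\le 4\,\mathrm{opt}+\alpha,\qquad \mathrm{opt}=\inf_\theta \mathrm{TV}(D,P_\theta).$$
Throughout, $\alpha,\beta,\delta\in(0,1/2)$ and $\varepsilon\in(0,1]$. The notation $\tilde O$ hides factors polylogarithmic in $1/\alpha$, $1/\beta$ and the dimension parameters.

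**Definition 2.1 (Ratio dimension).** The family $\mathcal P$ has *ratio dimension* at most $V$ if there are versions $\rho_{\theta\theta'}$ of $dP_\theta/d(P_\theta+P_{\theta'})$ for which the sets
$$\{(x,t)\in\mathbb R^d\times(0,1):\rho_{\theta\theta'}(x)>t\},\qquad \theta,\theta'\in\Theta,$$
form a class of VC dimension at most $V$.

For $\gamma>0$, let $V_\gamma(\mathcal P)$ be the least $V\ge1$ for which some family $(\tilde P_\theta)_{\theta\in\Theta}$ of ratio dimension at most $V$ satisfies $\mathrm{TV}(P_\theta,\tilde P_\theta)\le\gamma$ for all $\theta$.

**Generators.** A *generator* with $k$ parameters and latent dimension $m$ is a map $G:\mathbb R^k\times\mathbb R^m\to\mathbb R^d$. Its family $\mathcal P_G$ consists of the laws of $G(\theta,Z)$, where $Z$ is standard Gaussian.

**Measurability.** We assume the usual measurability conditions of VC theory. They hold in our applications, where the sets above belong to Borel-parameterized classes.

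For countable families, such as networks with rational weights of unrestricted length, our learner is Borel. The same holds for dominated families, such as Gaussian mixtures. For other families the construction uses a well-ordering of $\Theta$, and we do not claim measurability in $S$. The accuracy guarantee then takes the following form: for every $S$ in a measurable set of probability at least $1-\beta/3$, the output is accurate with probability at least $1-2\beta/3$. Privacy holds for all neighboring datasets in every case.

## 3 Main results

### 3.1 A general private learner

**Main Theorem 1 (Finite ratio dimension implies private learnability).** *Let $V=V_{\alpha/10}(\mathcal P)$ be finite, and let $\lambda_0=(V\log(1/\alpha)+\log(1/\beta))/\alpha$. Then*
$$n_{\mathrm{priv}}(\mathcal P)=O\left(\frac{V+\log(1/\beta)}{\alpha^2}+\frac{\lambda_0}{\varepsilon}\log\frac{\lambda_0}{\delta}\right)=\tilde O\left(\frac V{\alpha^2}+\frac{V\log(1/\delta)}{\alpha\varepsilon}\right).$$

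The first term is the classical bound for the non-private minimum distance estimator [Yat85, DL01]. For fixed $\varepsilon$ and $\delta$, the second term is of lower order as $\alpha\to0$ in all our applications.

### 3.2 Qualitative bounds

A structure on the real field is *o-minimal* if its definable subsets of $\mathbb R$ have finitely many connected components. Any fixed composition of arithmetic operations, comparisons, $\exp$, $\log$ and $\operatorname{erf}$ is definable in such a structure.

**Main Theorem 2 (Definable generators are privately learnable).** *Let $G$ be a generator with $k$ parameters and latent dimension $m$, definable in an o-minimal structure. There is a constant $C_G$ such that for all $\gamma\in(0,1/10)$,*
$$V_\gamma(\mathcal P_G)\le O\big((k+m)\,m\log(1/\gamma)\big)+C_G.$$
*Consequently, for fixed $G$,*
$$n_{\mathrm{priv}}(\mathcal P_G)=\tilde O\big(1/\alpha^2+\log(1/\delta)/(\alpha\varepsilon)\big).$$

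The difficulty is that the density of $G(\theta,Z)$ is an integral over a fiber of $G$, and such integrals need not be definable. We replace them by finite sums whose length does not depend on $\theta$.

### 3.3 Quantitative bounds

A *ReLU generator* is a network on a directed acyclic graph with Gaussian inputs, ReLU hidden nodes and affine output nodes. Let $N$ be its total number of nodes and $W$ its number of weights and biases.

**Main Theorem 3 (ReLU generators).**

1. *Every ReLU generator satisfies $V_\gamma(\mathcal P_G)=O\big(W(N+\log\log(1/\gamma))\big)$ for $\gamma\in(0,1/10)$. Hence*
$$n_{\mathrm{priv}}(\mathcal P_G)=\tilde O\left(\frac{WN}{\alpha^2}+\frac{WN\log(1/\delta)}{\alpha\varepsilon}\right).$$
2. *Let $N$ be sufficiently large and $N\le W\le N^2$. There is a constant-depth ReLU generator with at most $N$ nodes and $W$ weights for which every $(\varepsilon,\delta)$-private learner needs*
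$$\Omega\left(\frac{WN}{\alpha^2}+\frac{WN}{\alpha\varepsilon}\right)$$
*samples whenever $\alpha\le1/480$, $\beta\le1/10$ and $\delta\le\varepsilon$. This holds even for improper learners and $D\in\mathcal P_G$.*

**Main Theorem 4 (Mixtures).** *The mixtures of $K$ members of an exponential family with $q$ sufficient statistics satisfy $V_\gamma=O(Kq\log(K/\gamma))$ for $\gamma\in(0,1/10)$. In particular, for mixtures of $K$ Gaussians in $\mathbb R^d$ with arbitrary weights, means and nonsingular covariances,*
$$n_{\mathrm{priv}}=\tilde O\left(\frac{Kd^2}{\alpha^2}+\frac{Kd^2\log(1/\delta)}{\alpha\varepsilon}\right).$$

The dependence on $K$ and $d$ is optimal up to logarithms, since $\tilde\Omega(Kd^2/\alpha^2)$ samples are necessary without privacy [ABH+20].

## 4 Related work

**Private distribution learning.** Bun, Kamath, Steinke and Wu [BKSW19] developed private hypothesis selection from finite and locally small covers. Aden-Ali, Ashtiani and Kamath [AAK21] applied it to unbounded Gaussians. Afzali, Ashtiani and Liaw [AAL24a, AAL24b] learned general Gaussian mixtures from about $K^2d^4$ samples, including in the agnostic setting. The best bound we know of is about $Kd^2+K^{1.5}d^{1.75}+K^2d$, due to Ashtiani, Majid and Narayanan [AMN24]. They obtain the optimal order when $d=1$ or $d\gg K^2$, and leave a gap in general.

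Some assumption on the family is needed. Bun, Kamath, Mouzakis and Singhal [BKMS24] give a family that can be learned to a fixed accuracy, but not privately to the same accuracy.

**Learning generators.** Wu, Dimakis and Sanghavi [WDS19] learn one-layer ReLU generators in total variation, with a bound that depends on a condition number. Jalal et al. [JKU+23] treat one-layer conditional models, and deep models whose internal activations are observed. Neither work considers privacy. Chen, Li and Li [CLL22] prove superpolynomial statistical query lower bounds already for one hidden layer.

**Ingredients of the learner.** Our loss function is that of Yatracos [Yat85]. VC-subgraph conditions on densities are familiar from robust estimation [BBS17]. The random encoding is a form of correlated sampling [Bro97, KT02], which was connected to privacy in [GKM21, BGH+23].

The selection step modifies the exponential mechanism [MT07]. Its kernels are adapted from the sunflower method of extremal set theory [ER60, Für83]. They play a role similar to irreducibility in the private learning of Littlestone classes [GGKM21], for which Moran and Yan [MY26] recently obtained a nearly linear bound. Those results do not apply directly here, because the likelihood-ratio sets of even a Gaussian location family have infinite Littlestone dimension.

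**Definability in learning theory.** Sign-pattern bounds are a standard route to VC bounds for parametric classes [GJ95, KM97]. Kratsios et al. [KCS+26] use o-minimality to prove PAC learnability of feedforward architectures. Filmus et al. [FMN+26] apply the growth bound of [JL10] directly to strategic classes, so that the leading term depends on the number of parameters and not on the defining formula. We use that bound in the same way in Section 10.

## 5 Discussion

**Summary of results.** For a wide range of parametric models, privacy requires no bounds on the parameters, their precision, or their conditioning. For ReLU generators and Gaussian mixtures it changes the worst-case dependence on model size by at most logarithmic factors.

**Limitations.** The results concern sample complexity only, and the learner is not computationally efficient. The constant $C_G$ in Main Theorem 2 is not explicit. For uncountable families without a dominating measure, the learner is subject to the measurability caveat of Section 2.

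**Open directions.** Can the ratio dimension be replaced by the VC dimension of the sets $\{\rho_{\theta\theta'}>1/2\}$ alone? We also do not determine the exact dependence on $\log(1/\delta)$ in Main Theorems 3 and 4.

## 6 Examples

**Energy-based models.** Suppose $P_\theta$ has density proportional to $e^{-E_\theta}$ with respect to a fixed measure. Then $\rho_{\theta\theta'}(x)>t$ exactly when
$$E_{\theta'}(x)-E_\theta(x)+b>\log\frac t{1-t},$$
where $b$ is the log-ratio of the normalizing constants. Normalization therefore costs one parameter.

An exponential family with $q$ statistics has ratio dimension at most $q+1$. If $E_\theta$ is a ReLU network with $W$ weights and $L$ layers, the ratio dimension is $O(WL\log W)$ by [BHLM19].

**Smooth architectures.** Sigmoid, tanh, GELU, softmax and layer normalization are definable in one o-minimal structure. Main Theorem 2 thus covers fixed-architecture GAN generators, variational autoencoder decoders, and diffusion samplers with a fixed number of steps.

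## 7 Technical Background

**Fact 7.1 (Uniform convergence [Tal94, LLS01]).** Let $\mathcal A$ have VC dimension at most $V$, where $V\ge 1$. Let $\hat Q$ be the empirical measure of $n$ samples from $Q$, and let $a,\beta\in(0,1/2)$. For an absolute constant $C$, each of the following holds with probability at least $1-\beta$, simultaneously for all $A\in\mathcal A$.

1. If $n\ge C(V+\log(1/\beta))/a^2$, then $|\hat Q(A)-Q(A)|\le a$.
2. If $n\ge C(V\log(1/a)+\log(1/\beta))/a$, then $|\hat Q(A)-Q(A)|\le Q(A)/40+a/2$.

**Fact 7.2 (O-minimality).** The following hold in an o-minimal expansion of the real field.

1. A definable map is $C^2$ and of locally constant rank outside a definable set of lower dimension. In a definable family of sets, the finite members have bounded size. In a definable family of univariate functions, the number of monotone pieces is bounded [vdD98].
2. A definable class of sets with $k$ real parameters induces at most $Cn^k$ patterns on $n$ points, where $C$ depends on the defining formula [JL10, Corollary 4.6].
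3. The structure remains o-minimal after adding $\exp$ and $\operatorname{erf}$ [Spe99].

**Fact 7.3 (Sign conditions [PR93]).** Given $s\ge k$ polynomials of degree at most $\Delta$ on $\mathbb R^k$, the sets on which their sign vector is constant have at most $(Cs\Delta/k)^k$ connected components in total, for an absolute constant $C$.

We convert pattern counts to VC bounds in the usual way. If $H\ge2$ and a class induces at most $(Hn/k)^k$ patterns on every $n\ge k$ points, then its VC dimension is $O(k\log H)$.

**Fact 7.4 (Differentiation and area [Fed69, §§2.8–2.9, 3.2]).**

1. Let $P,Q$ be finite Borel measures on $\mathbb R^d$, and let $B_\eta=x+[-\eta,\eta]^d$. As $\eta\to0$, the ratio $P(B_\eta)/(P+Q)(B_\eta)$ tends to $dP/d(P+Q)(x)$ for $(P+Q)$-almost every $x$.
2. Let $g$ be a $C^1$ immersion of an open subset of $\mathbb R^r$ into $\mathbb R^d$, with Jacobian $J$. The pushforward of Lebesgue measure under $g$ has density $\sum_{z\in g^{-1}(x)}1/J(z)$ with respect to the Hausdorff measure $\mathcal H^r$.

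## 8 Private selection of finite sets

Fix a countable ground set and an integer $h\ge1$, and put $\Lambda=3h/\delta$. Let $\mathcal Y$ be a possibly infinite family of finite subsets of the ground set.

**Definition 8.1 (Kernel).** A finite set $y$ is a *kernel* of $\mathcal Y$ if, for every set $F$ with $|F|\le h$ and $F\cap y=\emptyset$, some member of $\mathcal Y$ contains $y$ and is disjoint from $F$.

Every member of $\mathcal Y$ is a kernel, and every kernel contains an inclusion-minimal kernel. Let $\nu_{\mathcal Y}$ be the measure that gives mass $\Lambda^{-|y|}$ to each minimal kernel $y$, and let $Z(\mathcal Y)$ be its total mass.

**Lemma 8.2.** *For every finite set $b$,*
$$\nu_{\mathcal Y}\{y:y\supseteq b\}\le\Lambda^{-|b|},\qquad \nu_{\mathcal Y}\{y:y\supsetneq b\}\le\frac\delta3\,\Lambda^{-|b|}.$$
*In particular, $Z(\mathcal Y)\le1$.*

*Proof.* It suffices to prove both bounds for the restriction of $\nu_{\mathcal Y}$ to sets of size at most $s$, for each $s$. We use downward induction on $|b|$. The case $|b|>s$ is trivial.

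If $b$ is a kernel, no minimal kernel strictly contains it, and both bounds hold.

Otherwise there is a set $F$, disjoint from $b$ and of size at most $h$, that meets every member of $\mathcal Y$ containing $b$. Every kernel $y\supseteq b$ must meet $F$, since otherwise some member would contain $y$ and avoid $F$. By induction, the mass in question is at most
$$\sum_{f\in F}\Lambda^{-|b\cup\{f\}|}\le h\Lambda^{-|b|-1}=\frac\delta3\,\Lambda^{-|b|}.\qquad\square$$

The next lemma says that enlarging the family removes very little mass from any event.

**Lemma 8.3.** *Let $\mathcal Y\subseteq\mathcal Y'$.*

1. *For every event $E$, $\nu_{\mathcal Y}(E)\le\nu_{\mathcal Y'}(E)+(\delta/3)Z(\mathcal Y')$.*
2. *We have $Z(\mathcal Y)\le Z(\mathcal Y')$, with equality only if $\nu_{\mathcal Y}=\nu_{\mathcal Y'}$.*

*Proof.* A minimal kernel $y$ of $\mathcal Y$ is a kernel of $\mathcal Y'$, so it contains a minimal kernel $b$ of $\mathcal Y'$. If $y=b$, it has the same mass under both measures. The total mass of the remaining $y$ is at most $(\delta/3)Z(\mathcal Y')$, by summing the second bound of Lemma 8.2 over $b$. This proves (1).

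Summing the first bound over $b$ gives $Z(\mathcal Y)\le Z(\mathcal Y')$. If some $b$ is not a minimal kernel of $\mathcal Y$, the second bound applies to its term, and the inequality is strict. Equality therefore forces $\nu_{\mathcal Y'}\le\nu_{\mathcal Y}$. As the total masses agree, the measures are equal. $\square$

Now let $(y_\theta)_{\theta\in\Gamma}$ be a nonempty countable family of finite sets, chosen independently of the data. Let $\ell_S:\Gamma\to[0,\infty)$ be a loss whose values change by at most $1$ when one entry of $S$ changes. Define
$$\mathcal Y_j(S)=\{y_\theta:\ell_S(\theta)\le j\},\qquad \omega_S=\sum_{j=0}^\infty e^{-\varepsilon j/2}\,\nu_{\mathcal Y_j(S)}.$$
The total mass $|\omega_S|$ is positive and finite. The *kernel mechanism* outputs a set $y$ drawn from $\omega_S/|\omega_S|$.

**Proposition 8.4.** *The kernel mechanism is $(\varepsilon,\delta)$-private. Moreover, fix $\theta^*\in\Gamma$ such that $y^*=y_{\theta^*}$ has at most $h$ elements. With probability at least $1-\beta$, there is $\theta\in\Gamma$ with $y^*\setminus y_\theta=y^*\setminus y$ and*
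$$\ell_S(\theta)\le\ell_S(\theta^*)+1+\frac2\varepsilon\Big(|y^*\setminus y|\log(2h\Lambda)+\log\frac2\beta\Big).$$

*Proof.* **Privacy.** For neighboring datasets we have $\mathcal Y_j(S)\subseteq\mathcal Y_{j+1}(S')$, and likewise with $S$ and $S'$ exchanged. Lemma 8.3 gives
$$\omega_S(E)\le e^{\varepsilon/2}\Big(\omega_{S'}(E)+\frac\delta3|\omega_{S'}|\Big),\qquad |\omega_{S'}|\le e^{\varepsilon/2}|\omega_S|.$$
Dividing, and using $e^\varepsilon\le3$, proves privacy.

**Accuracy.** Regard the mechanism as drawing a pair $(j,y)$ and releasing only $y$. Put $j^*=\lceil\ell_S(\theta^*)\rceil$. For $j\ge j^*$, the set $y^*$ contains a minimal kernel of $\mathcal Y_j(S)$. Hence
$$|\omega_S|\ge\Lambda^{-|y^*|}\sum_{j\ge j^*}e^{-\varepsilon j/2}.$$

If $|y^*\setminus y|=s$, then $y$ contains one of at most $h^s$ subsets of $y^*$ of size $|y^*|-s$. By Lemma 8.2, such sets $y$ have $\nu_{\mathcal Y_j(S)}$-mass at most $(h\Lambda)^s\Lambda^{-|y^*|}$ for every $j$. Thus for $u\ge0$,
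$$\Pr\big[\,|y^*\setminus y|=s,\ j\ge j^*+u\,\big]\le(h\Lambda)^se^{-\varepsilon u/2}.$$
Take $u=u_s=\frac2\varepsilon\big(s\log(2h\Lambda)+\log(2/\beta)\big)$ and sum over $s\ge0$. With probability at least $1-\beta$, we get $j<j^*+u_{|y^*\setminus y|}$.

Finally, apply the kernel property of $y$ to $F=y^*\setminus y$. It gives $\theta$ with $\ell_S(\theta)\le j$, $y\subseteq y_\theta$ and $y_\theta\cap F=\emptyset$. Therefore $y^*\setminus y_\theta=y^*\setminus y$. $\square$

## 9 Proof of Main Theorem 1

We may assume that $\mathcal P$ itself has ratio dimension at most $V$, provided we achieve error $4\,\mathrm{opt}+\alpha/2$. Indeed, passing to an $(\alpha/10)$-close family and back adds at most $5\alpha/10$ to the error.

Put $a=\alpha/22$, $\lambda=C_1\lambda_0$ for a large absolute constant $C_1$, and $h=\lceil2\lambda\rceil$. Let $\mathcal A$ be the class of sets $\{\rho_{\theta\theta'}>1/2\}$ with $\theta,\theta'\in\Theta$. It has VC dimension at most $V$. For $S=(x_1,\dots,x_n)$, define
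$$\ell_S(\theta)=\sup_{A\in\mathcal A}\big|\,nP_\theta(A)-|\{i:x_i\in A\}|\,\big|.$$
This loss has sensitivity $1$. The set $\{\rho_{\theta\theta'}>1/2\}$ attains the distance between $P_\theta$ and $P_{\theta'}$, so
$$\mathrm{TV}(P_\theta,P_{\theta'})\le\frac{\ell_S(\theta)+\ell_S(\theta')}n.\tag{1}$$

### 9.1 The learner on a countable subfamily

Fix a well-ordering of $\Theta$. For a nonempty countable $\Gamma\subseteq\Theta$, choose a probability measure $\mu$ dominating $(P_\theta)_{\theta\in\Gamma}$, and let $p_\theta$ be the densities. The learner $\mathcal M_\Gamma$ proceeds as follows.

1. Draw a Poisson process $\Pi$ on $\mathbb R^d\times(0,\infty)$ with intensity $\lambda\,\mu\otimes\mathrm{Leb}$. For $\theta\in\Gamma$, set
$$y_\theta=\{(x,u)\in\Pi:u\le p_\theta(x)\}.$$
2. Run the kernel mechanism with these sets and the loss $\ell_S$, obtaining $y$.
3. Output the least $\hat\theta\in\Gamma$ with $y\subseteq y_{\hat\theta}$.

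Almost surely all the sets $y_\theta$ are finite. Step 3 is well defined because every kernel lies in a member of the family. Steps 1 and 3 do not read the data, so $\mathcal M_\Gamma$ is $(\varepsilon,\delta)$-private by Proposition 8.4.

**Lemma 9.1.** *Fix $\theta^*\in\Gamma$ and write $y^*=y_{\theta^*}$. With probability at least $1-\beta/3$, we have $|y^*|\le h$ and, for all $\theta\in\Gamma$,*
$$0.9\,\mathrm{TV}(P_{\theta^*},P_\theta)-a\ \le\ \frac{|y^*\setminus y_\theta|}\lambda\ \le\ 1.1\,\mathrm{TV}(P_{\theta^*},P_\theta)+a.\tag{2}$$

*Proof.* The size $|y^*|$ is Poisson with mean $\lambda$. It lies within $\lambda/40$ of $\lambda$ except with probability $\beta/6$. Given the size, the points of $y^*$ are independent copies of $(x,vp_{\theta^*}(x))$, where $x\sim P_{\theta^*}$ and $v$ is independent and uniform on $(0,1)$.

Such a point lies outside $y_\theta$ exactly when $vp_{\theta^*}(x)>p_\theta(x)$. This event has probability $\int(p_{\theta^*}-p_\theta)_+\,d\mu=\mathrm{TV}(P_{\theta^*},P_\theta)$. Up to a null set, it equals
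$$\{\rho_{\theta^*\theta}(x)>1/(1+v)\}.$$
These events form a class of VC dimension at most $V$, and the countably many null sets can be ignored. Fact 7.1(2), with failure probability $\beta/6$, gives (2). $\square$

The lemma concerns the single set $y^*$. The encodings of the other distributions may be arbitrarily atypical.

**Accuracy.** Fix $\theta^*\in\Theta$ with $o:=\mathrm{TV}(D,P_{\theta^*})\le\mathrm{opt}+a$. Call $S$ *good* if its empirical measure is within $a$ of $D$ on every set of $\mathcal A$. By Fact 7.1(1), the sample size in the theorem makes $S$ good with probability at least $1-\beta/3$. With a large enough implied constant, it also ensures
$$n\ge\frac{20\lambda}\varepsilon\log(2h\Lambda),\qquad an\ge1+\frac2\varepsilon\log\frac6\beta.\tag{3}$$

Fix a good $S$ and a countable $\Gamma$ containing $\theta^*$. Then $\ell_S(\theta^*)\le n(o+a)$. With probability at least $1-2\beta/3$, both Lemma 9.1 and Proposition 8.4 (with $\beta/3$) apply. Write $\sigma=|y^*\setminus y|/\lambda$, and let $\theta$ be the index given by the proposition. By (1) and (3),
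$$\mathrm{TV}(P_{\theta^*},P_\theta)\le2o+3a+\sigma/10.$$
Since $y^*\setminus y_\theta=y^*\setminus y$, the upper bound in (2) gives
$$\sigma\le1.1(2o+3a+\sigma/10)+a,\qquad\text{so}\qquad\sigma\le2.5o+5a.$$
Since $y\subseteq y_{\hat\theta}$, the lower bound in (2) gives
$$\mathrm{TV}(P_{\theta^*},P_{\hat\theta})\le(\sigma+a)/0.9\le2.8o+7a.$$
Therefore
$$\mathrm{TV}(D,P_{\hat\theta})\le3.8o+7a\le4\,\mathrm{opt}+\alpha/2.$$

This proves the theorem for countable families. A dominated family on $\mathbb R^d$ has a countable subfamily that is dense in total variation, so that case follows as well.

### 9.2 Families without a dominating measure

The law of $\mathcal M_\Gamma(S)$ does not depend on the choice of $\mu$. It suffices to compare $\mu$ with a measure $\mu'$ that dominates it, say $\mu=g\mu'$. The map $(x,u)\mapsto(x,ug(x))$ carries $\mu\otimes\mathrm{Leb}$ to the restriction of $\mu'\otimes\mathrm{Leb}$ to $\{g>0\}$. It also carries the region under $p_\theta$ to the region under $p_\theta g$. So it only relabels the points. In particular, countably many learners $\mathcal M_\Gamma$ can be run on one Poisson process, with a well-defined joint law.

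**Lemma 9.2.** *For every $S$ there is a countable $\Gamma(S)\subseteq\Theta$ such that $\mathcal M_\Gamma(S)$ has the same law for all countable $\Gamma\supseteq\Gamma(S)$.*

*Proof.* **Stabilizing the kernel.** Write $\omega_S^\Gamma$ for the measure used by $\mathcal M_\Gamma$. By Lemmas 8.2 and 8.3, the quantity $\mathbb E|\omega_S^\Gamma|$ is bounded and nondecreasing in $\Gamma$. The union $\Gamma_0$ of a maximizing sequence therefore attains its supremum.

For countable $\Gamma\supseteq\Gamma_0$, the equality case of Lemma 8.3 shows that $\omega_S^\Gamma=\omega_S^{\Gamma_0}$ almost surely. We may thus run these learners with the same $y$. Their outputs $\hat\theta_\Gamma$ are then nonincreasing in $\Gamma$ with respect to the well-ordering.

**Stabilizing the output.** Let $c>0$. We claim that every countable $\Gamma\supseteq\Gamma_0$ has a countable extension $\Gamma'$ such that
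$$\Pr[\hat\theta_{\Gamma''}\ne\hat\theta_{\Gamma'}]\le c\quad\text{for all countable }\Gamma''\supseteq\Gamma'.$$
Otherwise there is an increasing sequence of countable sets along which each step lowers the output with probability more than $c$. With probability at least $c$, infinitely many steps lower it. This is impossible in a well-ordering.

Apply the claim successively with $c=1/i$ to obtain $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$, and let $\Gamma(S)=\bigcup_i\Gamma_i$. For $\Gamma\supseteq\Gamma(S)$, monotonicity gives
$$\Pr[\hat\theta_\Gamma\ne\hat\theta_{\Gamma(S)}]\le\Pr[\hat\theta_\Gamma\ne\hat\theta_{\Gamma_i}]\le1/i$$
for every $i$. $\square$

Define $\mathcal M(S)=\mathcal M_{\Gamma(S)}(S)$. On neighboring datasets $S$ and $S'$, this learner agrees in law with the single private learner $\mathcal M_{\Gamma(S)\cup\Gamma(S')}$. Hence it is private. On a good $S$ it agrees in law with $\mathcal M_{\Gamma(S)\cup\{\theta^*\}}$, which is accurate by Section 9.1. This completes the proof of Main Theorem 1. $\square$

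## 10 Proof of Main Theorem 2

### 10.1 Rounded sums

We will compare two long sums using only comparisons between pairs of terms. For $f=(f_1,\dots,f_M)\in[0,\infty)^M$, put $L=\lceil M/\gamma\rceil$ and
$$[f]=\frac{f_{\max}}L\sum_{i=1}^M\left\lfloor\frac{Lf_i}{f_{\max}}\right\rfloor,\qquad f_{\max}=\max_if_i,$$
with $[0]=0$. Note that $[cf]=c[f]$ for $c>0$.

**Lemma 10.1.** *We have $(1-\gamma)\sum_if_i\le[f]\le\sum_if_i$. For $\tau>0$ and $g\in[0,\infty)^M$, the truth values of $[f]=0$, $[g]=0$ and $[f]>\tau[g]$ are determined by the signs of*
$$f_i-cf_j,\qquad g_i-cg_j,\qquad f_i-c\tau g_j,$$
*where $i,j\le M$ and $c$ ranges over a fixed set of at most $(ML+1)^2$ nonnegative rationals.*

*Proof.* Each term loses at most $f_{\max}/L$, which proves the first claim.

Let $c$ range over the fractions $b/b'$ with $0\le b\le ML$ and $1\le b'\le ML$. The first two kinds of signs determine whether each tuple is zero, the position of a maximum, and all the floors. If both tuples are nonzero, we thus know indices $i,j$ and integers $b,b'\in[L,ML]$ with $[f]=b'f_i/L$ and $[g]=bg_j/L$. The comparison is then decided by the sign of $f_i-(b/b')\tau g_j$. $\square$

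### 10.2 Replacing integrals by sums

By Fact 7.2(3), we may compose $G$ with the Gaussian quantile function and assume that $Z$ is uniform on $(0,1)^m$. Fix $\theta$ and write $G$ for $G(\theta,\cdot)$. All the sets and vector fields below are definable uniformly in $\theta$.

**Step 1: bounded vector fields along the fibers.** Almost every $z$ has a neighborhood on which $G$ is $C^2$ and has some constant rank $r$. For $I\subseteq[m]$ with $|I|=r$, let $J_I(z)$ be the $r$-dimensional volume spanned by $(\partial_iG(z))_{i\in I}$, with $J_\emptyset=1$.

Let $U_I$ be the interior of the set of such points at which $I$ is the first maximizer of $J_I$, in a fixed order. The sets $U_I$ are disjoint and cover almost all of the cube.

Fix $I$ and $j\notin I$. On $U_I$ we can write $\partial_jG=\sum_{i\in I}a_{ij}\partial_iG$ with $C^1$ coefficients. By the choice of $I$,
$$|a_{ij}|=J_{(I\setminus\{i\})\cup\{j\}}/J_I\le1.$$
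The vector field $X_j=\partial_j-\sum_{i\in I}a_{ij}\partial_i$ satisfies $X_jG=0$. Extend its coefficients by zero outside $U_I$. They are definable and bounded by $1$. By Fact 7.2(1), their total variation on any axis-parallel line is at most a constant $B$ that does not depend on $\theta$.

**Step 2: nearby slices have nearby images.** Write $z=(z_I,w)$ with $w\in\mathbb R^{m-r}$. Let $Q_{I,w}$ be the pushforward, under $G(\cdot,w)$, of Lebesgue measure on the slice $\{z_I:(z_I,w)\in U_I\}$. Then
$$P_\theta=\sum_I\int Q_{I,w}\,dw.$$
With $\|\cdot\|$ denoting the total variation norm of a signed measure, we claim that for all $v\in\mathbb R^{m-r}$,
$$\int\|Q_{I,w+v}-Q_{I,w}\|\,dw\le mB\,|v|_1.\tag{4}$$

Let $\varphi(x,w)$ be smooth and compactly supported with $|\varphi|\le1$, and put $\psi(z)=\varphi(G(z),w)$. On $U_I$ we have $X_j\psi=(\partial_{w_j}\varphi)(G(z),w)$.

Each $\partial_i\psi$ is integrable on $U_I$, because $\varphi$ has compact support and the coordinates of $G$ have boundedly many monotone pieces on each line. We may therefore apply Fubini's theorem to each of the at most $m$ terms of $X_j\psi$, and integrate by parts along the corresponding lines. Each term contributes at most $B$, so
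$$\left|\iint\partial_{w_j}\varphi\,dQ_{I,w}\,dw\right|=\left|\int_{U_I}X_j\psi\,dz\right|\le mB.$$

Apply this to the translates $\varphi(x,w-sv)$ and integrate over $s\in[0,1]$. The result is
$$\left|\iint\varphi\,d(Q_{I,w+v}-Q_{I,w})\,dw\right|\le mB|v|_1.$$
Taking the supremum over $\varphi$ gives (4).

**Step 3: a shifted grid.** Let $1/\eta=\lceil2^mm^2B/\gamma\rceil$. For $\zeta\in\mathbb R^m$, set
$$R_I(\zeta)=\eta^{m-r}\sum_{w\in\zeta_{[m]\setminus I}+\eta\mathbb Z^{m-r}}Q_{I,w}.$$
For every $\zeta$, the average of $R_I(\zeta+v)$ over $v\in[0,\eta)^m$ equals $\int Q_{I,w}\,dw$. For $\zeta$ uniform in $[0,\eta)^m$, the triangle inequality and (4) therefore give
$$\mathbb E\Big\|R_I(\zeta)-\int Q_{I,w}\,dw\Big\|\le m^2B\eta.$$
Summing over $I$, we find a shift $\zeta=\zeta(\theta)$ with $\|\sum_IR_I(\zeta)-P_\theta\|\le\gamma$. Only grid points in the unit cube contribute, so there are at most $M=(2/\eta)^m$ terms in total.

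### 10.3 Counting patterns

By Fact 7.4(2), $Q_{I,w}$ has density
$$f_{I,w}(\theta,x)=\sum_{z}\frac1{J_I(z)}$$
with respect to $\mathcal H^{|I|}$, where $z$ ranges over the preimages of $x$ in the slice. These preimages form a discrete definable set, so their number is uniformly bounded. Hence $f_{I,w}(\theta,x)$ is a definable function of $(\theta,w,x)$. For fixed $\theta$ and $w$, it vanishes outside a definable set of dimension at most $|I|$.

For each $r$, let $F_{\theta,r}(x)$ be the rounded sum of the terms $c_\theta\,\eta^{m-r}f_{I,w}(\theta,x)$, over $|I|=r$ and $w$ in the shifted grid. Choose $c_\theta>0$ so that
$$\tilde P_\theta=\sum_rF_{\theta,r}\,\mathcal H^r$$
has mass $1$. Before normalization, this measure is within $3\gamma$ of $P_\theta$ in norm, by Step 3 and Lemma 10.1. So $\mathrm{TV}(P_\theta,\tilde P_\theta)\le3\gamma$.

Given $x$, take the least $r$ with $F_{\theta,r}(x)+F_{\theta',r}(x)>0$ and define
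$$\rho_{\theta\theta'}(x)=\frac{F_{\theta,r}(x)}{F_{\theta,r}(x)+F_{\theta',r}(x)}.$$
If there is no such $r$, set $\rho_{\theta\theta'}(x)=0$. Definable sets of dimension less than $r$ are $\mathcal H^r$-null, so this is a version of $d\tilde P_\theta/d(\tilde P_\theta+\tilde P_{\theta'})$.

Apply Lemma 10.1 with $\tau=t/(1-t)$. Whether $\rho_{\theta\theta'}(x)>t$ is determined by $H=(M/\gamma)^{O(1)}$ comparisons between pairs of terms. All of them are instances of one definable formula that does not depend on $\gamma$:

- Its parameters are $(\theta,\zeta(\theta),c_\theta)$ and $(\theta',\zeta(\theta'),c_{\theta'})$, which we treat as $\kappa=2(k+m+1)$ free real numbers.
- Its instance variables are $x$, the numerical multiplier, the two unshifted grid points, and an index for the type of comparison.

By Fact 7.2(2), there are at most $C(nH)^\kappa$ patterns on $n$ points $(x,t)$, with $C$ depending only on $G$. The ratio dimension of $(\tilde P_\theta)$ is therefore $O(\kappa\log(\kappa H)+\log C)$.

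Finally, $\log H$ is $O(m\log(1/\gamma))$ plus a constant depending on $G$. Replacing $\gamma$ by $\gamma/3$ and applying Main Theorem 1 completes the proof. $\square$

## 11 Proof of Main Theorem 3

### 11.1 Upper bound

**A polynomial latent density.** Truncate each latent coordinate to $[-T,T]$, where $T^2$ is a large constant times $\log(m/\gamma)$. On this interval, replace $e^{-z^2/2}$ by an even-degree Taylor polynomial of $e^{-u}$, evaluated at $u=z^2/2$. Such a polynomial is positive. After normalization, degree $O(T^2)$ gives total variation error at most $\gamma/m$ in each coordinate.

The product is a polynomial density $\pi$ on $[-T,T]^m$ of degree $O(m\log(m/\gamma))$. Its pushforward $\tilde P_\theta$ satisfies $\mathrm{TV}(P_\theta,\tilde P_\theta)\le\gamma$.

**Masses of boxes.** Fix $x$ and an activation pattern of the hidden nodes. Consider the points $z\in[-T,T]^m$ that have this pattern and are mapped into $B_\eta=x+[-\eta,\eta]^d$. They form a polyhedron $\Omega$ given by at most $2N$ linear inequalities, whose coefficients are polynomials in $(\theta,\eta)$ of degree at most $N$. The augmented coefficient matrix has $2^{O(N)}$ minors, each of degree $O(N^2)$.

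**Lemma 11.1.** *On a connected set of parameters $(\theta,\eta)$ where all these minors have constant sign, $\int_\Omega\pi$ is a rational function with nonvanishing denominator. Its numerator and denominator have degree at most $2^{O(N)}\log(1/\gamma)$.*

*Proof.* An inequality with zero linear part is true throughout the parameter set or false throughout it, as the signs of the entries show. Every other strict inequality may be made weak without changing the integral. So assume that $\Omega$ is a closed polytope.

Its candidate vertices are given by Cramer's rule. The signs of the minors determine which candidates are feasible and which inequalities are tight at each. Hence the face lattice is constant. If $\Omega$ is empty or has dimension below $m$, the integral is zero.

Otherwise, subdivide $\Omega$ barycentrically, using the average of the vertices of each face. The coordinates of these averages are rational functions of degree $2^{O(N)}$. A common denominator is the product of the nonzero $m\times m$ minors of the linear part. The determinant of each simplex is continuous and nonzero on the connected parameter set, so its sign is constant.

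The integral of $\pi$ over a simplex is the absolute value of this determinant times a polynomial of degree at most $\deg\pi$ in the vertices. Summing over the simplices proves the lemma. $\square$

**Counting patterns.** Let
$$\rho^\eta_{\theta\theta'}(x)=\frac{\tilde P_\theta(B_\eta)}{\tilde P_\theta(B_\eta)+\tilde P_{\theta'}(B_\eta)},$$
with $0/0=0$. Fix $n\ge2W+1$ points $(x_i,t_i)$. Collect the minors for every $x_i$ and every activation pattern, for both $\theta$ and $\theta'$. By Fact 7.3, they divide the space of triples $(\theta,\theta',\eta)$ into at most $(n2^{O(N)})^{2W+1}$ connected cells.

On each cell, sum Lemma 11.1 over the at most $2^N$ activation patterns. Each condition $\rho^\eta_{\theta\theta'}(x_i)>t_i$ becomes a polynomial inequality of degree $2^{O(N)}\log(1/\gamma)$. A second application of Fact 7.3 bounds the total number of patterns by
$$\big(n\,2^{O(N)}\log(1/\gamma)\big)^{4W+2}.$$
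Since $\log W=O(N)$, the sets $\{\rho^\eta_{\theta\theta'}>t\}$ have VC dimension $O(W(N+\log\log(1/\gamma)))$.

**Passing to the limit.** For fixed $\theta,\theta',x$, Lemma 11.1 shows that $\rho^\eta_{\theta\theta'}(x)$ is a bounded rational function of $\eta$ for small $\eta>0$. So its limit $\rho_{\theta\theta'}(x)$ exists at every $x$. By Fact 7.4(1), the limit is a version of $d\tilde P_\theta/d(\tilde P_\theta+\tilde P_{\theta'})$.

Suppose finitely many of these limits shatter the points $(x_i,t_i)$. Raise each $t_i$ slightly, so that the patterns are preserved and there are no ties. The same patterns then occur for small $\eta>0$. Thus the VC bound passes to the limit, and Main Theorem 1 gives part 1. $\square$

### 11.2 Lower bound

We use Assouad's method, whose private form appears in [ASZ21]. The construction stores many bits in each weight.

**The distributions.** Let $a,q\ge1$ be integers and $M=a^2q$. Let $\mathbb T$ be the group of multiples of $4^{-q}$ modulo $1$. For $j\in[q]$, let $r_j(x)$ be $1$ if binary digit $2j-1$ of $x$ is zero, and $-1$ otherwise. For $\sigma\in\{0,1\}^{[a]^2\times[q]}$, put
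$$w_i=\sum_{j=1}^q\sigma_{ij}2^{-(2j-1)},\qquad i\in[a]^2.$$
With $\tau=240\alpha\le1/2$, let $P_\sigma$ have density $1+\tau r_j(x-w_i)$ at $(i,j,x)$, relative to the uniform distribution on $[a]^2\times[q]\times\mathbb T$.

**A network for $P_\sigma$.** We first allow threshold gates.

- Thresholding three Gaussians at their quantiles gives a uniform triple $(i_1,i_2,j)$, together with its one-hot encodings $e,e',f$.
- Thresholding $2q$ more Gaussians gives the binary digits of a point $Y\in\mathbb T$. The threshold is $0$ for even digits and $cf_{j'}$ for digit $2j'-1$, where $\Pr[\mathcal N(0,1)>c]=(1-\tau)/2$. Given $j$, the point $Y$ has density $1+\tau r_j$.
- For $i=(i_1,i_2)$, the stored number is
$$w_i=\sum_{v}\mathrm{ReLU}\Big(\sum_uw_{(u,v)}e_u+e'_v-1\Big).$$
- The output is $(i_1,i_2,j,X)$, where $X=w_i+Y-\mathbf 1[w_i+Y>1-4^{-q}/2]$.

This network has constant depth, $O(a+q)$ nodes and $O(a^2+q)$ weights. Replace each gate $\mathbf 1[u>0]$ by $\mathrm{ReLU}(su)-\mathrm{ReLU}(su-1)$. Every gate input is almost surely nonzero, so the output law tends to $P_\sigma$ in total variation as $s\to\infty$. A learner for the ReLU family therefore learns each $P_\sigma$ to accuracy $2\alpha$ with probability at least $9/10$.

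Take $a$ and $q$ to be small constant multiples of $\sqrt W$ and $N$. Then the size constraints hold and $M=\Omega(WN)$.

**Learning reveals most bits.** For a distribution $Q$, let $t_{ij}(Q)=\sum_{x\in\mathbb T}Q(i,j,x)\,r_j(x)$. Modulo the period of $r_j$, we have $w_i=2^{-(2j-1)}(\sigma_{ij}+\kappa)$ for some $\kappa\in[0,1/3]$. Hence
$$t_{ij}(P_\sigma)=(-1)^{\sigma_{ij}}\,\tau(1-2\kappa)/M,$$
which has absolute value at least $\tau/(3M)$. Also,
$$\sum_{i,j}|t_{ij}(Q)-t_{ij}(P_\sigma)|\le2\,\mathrm{TV}(Q,P_\sigma).$$

If $\mathrm{TV}(Q,P_\sigma)\le2\alpha$, the signs of the $t_{ij}(Q)$ therefore recover all but a fraction $12\alpha/\tau=1/20$ of the bits. The expected fraction of errors is at most $3/20$. By averaging, there are $\sigma,\sigma'$ differing in one bit for which the laws of that decoded bit are at distance at least $7/10$.

**Adjacent distributions are close.** Flipping $\sigma_{ij}$ changes $r_{j'}(x-w_i)$ on a fraction $4^{j'-j}$ of $\mathbb T$ when $j'\le j$, and nowhere when $j'>j$. The two densities thus differ by $2\tau$ on a set of measure at most $4/(3M)$, and agree elsewhere. Both are at least $1/2$, so
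$$\mathrm{KL}(P_\sigma\|P_{\sigma'})\le\chi^2(P_\sigma\|P_{\sigma'})\le11\tau^2/M,\qquad \mathrm{TV}(P_\sigma,P_{\sigma'})\le2\tau/M.$$
The first bound and Pinsker's inequality give $n=\Omega(M/\alpha^2)$.

By the second bound, the two samples can be coupled to differ in at most $2n\tau/M$ entries in expectation. Changing one entry changes the output law of a private algorithm by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Hence $7/10\le6\varepsilon n\tau/M$, that is, $n=\Omega(M/(\alpha\varepsilon))$. $\square$

## 12 Proof of Main Theorem 4

Let $T:\mathbb R^d\to\mathbb R^q$ be the sufficient statistic. By repeating a component if necessary, we may assume that all $K$ mixture weights are positive. The density of a mixture with respect to the base measure is then $\sum_{i=1}^Kf_i$, where
$$f_i(x)=\exp\big(\langle w_i,T(x)\rangle+b_i\big).$$

Replace this density by the rounded sum $[f]$ of Section 10.1, and normalize. Normalization only adds a constant to each $b_i$. By Lemma 10.1, the new density is at least $1-\gamma$ times the old one, so the two distributions are within $\gamma$ in total variation.

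For two such densities, take $\rho=[f]/([f]+[g])$. By Lemma 10.1, whether $\rho(x)>t$ is determined by $H=(K/\gamma)^{O(1)}$ comparisons between pairs of terms. A comparison with multiplier zero is trivial. After taking logarithms, each remaining comparison is the sign of an affine function of the $\kappa=2K(q+1)$ coefficients of $f$ and $g$.

By Fact 7.3, there are at most $(CnH/\kappa)^\kappa$ patterns on $n\ge\kappa$ points. Therefore
$$V_\gamma=O(\kappa\log H)=O(Kq\log(K/\gamma)).$$
Gaussians form an exponential family with $q=d+d(d+1)/2$, and Main Theorem 1 gives the stated sample complexity. $\square$
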